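\documentclass[12pt]{article}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{Using Two Telescoping Sums to Derive the Null Distribution of the Maximum Entry-Wise Deviation for Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fit of a stochastic block model with $n$ nodes and $k$ communities can be assessed through the maximum entry-wise deviation. The main theorem of Hu, Zhang, Qin, Yan and Zhu asserts a law of large numbers and a Gumbel limit for this statistic when $k=o(n/\log^2 n)$. In this article, we give a short derivation of the null distribution that needs nothing beyond Stirling's formula and elementary probability. The law of large numbers is obtained as stated. The Gumbel limit, as stated, turns out to be false in part of the claimed range. We prove it in the whole range after adding an explicit skewness term to the centering, and the original statement holds exactly when that term tends to zero. This is always so when $k=o(n/\log^3 n)$, a rate that cannot be improved. The term can be estimated, which gives a test with the correct asymptotic size for all $k=o(n/\log^2 n)$.
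\end{abstract}

\section{Introduction}

Many networks consist of groups of nodes that connect in similar ways, and the stochastic block model of \citet{HLL} is the standard description of this structure. Each node $i\in\{1,\ldots,n\}$ carries a label $\sigma(i)\in\{1,\ldots,k\}$. The edge indicators $A_{ij}=A_{ji}$, $i<j$, are independent, and $P(A_{ij}=1)=B_{\sigma(i)\sigma(j)}$ for a symmetric $k\times k$ matrix $B$. To check such a model against data, \citet{Lei} used the largest singular value of a residual matrix, allowing $k=o(n^{1/6})$. \citet{Hu} used the largest standardized residual among the edge counts from a node to a community. Their Theorem~1 states a law of large numbers and a Gumbel limit for $k=o(n/\log^2 n)$, and later work quotes it with that range \citep{Fu,Wu}.

The only argument for this theorem that we know of is the original one. It treats the two assertions separately, and it relies on the Stein--Chen bound of \citet{AGG}, the moderate deviation theorems of \citet{Chen} and \citet{CJ}, and Hoeffding's inequality. The closest related problem is the maximum degree of an Erd\H{o}s--R\'enyi graph. There, \citet{Bol} computed all factorial moments of the number of large degrees, and \citet{Mal} applied the Stein--Chen method to increasing events. \citet{IRZZ} developed general bounds that compare a dependent maximum with an independent one.

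In this article, we derive the null distribution from two telescoping sums. The first reduces a binomial tail to a single binomial probability. The second removes the dependence, using only that two counts have at most one edge in common. No Poisson approximation, higher moment or moderate deviation theorem is invoked, and both assertions come from one calculation. The calculation also shows that the Gumbel assertion of \citet{Hu} cannot be proved as written, because it has counterexamples. We prove it in every case in which it is true, and we prove a corrected form under the full original hypotheses.

Both devices have precedents. The first sum is de Moivre's identity; see \citet{DZ}. The estimate that we draw from it is a binomial case of the expansion of \citet{Cramer}. The second is a quantitative special case of the approach of \citet[Theorem~2.1 and Lemma~2.3]{IRZZ}, which in our setting has a direct proof of a few lines. For independent coordinates, the effect of skewness on maxima of sums is also known \citep{ACH,Koike}. What we add is the short complete argument for the block model, the corrected centering, and the exact range of validity of the original theorem.

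Section~\ref{sec:test} recalls the test and states the results, and Section~\ref{sec:disc} compares the two arguments. The proofs are in the supplementary materials.

\section{The goodness-of-fit test for the stochastic block model}
\label{sec:test}

We work throughout under the null hypothesis $H_0:k=k_0$, $\sigma=\sigma_0$, and so we drop the subscript $0$. All of $k$, $\sigma$ and $B$ may depend on $n$. Let $n_u=|\sigma^{-1}(u)|$. The number of node pairs between communities $u$ and $v$ is $M_{uv}=n_un_v$ for $u\ne v$, and $M_{uu}=n_u(n_u-1)/2$. Let $\widehat B_{uv}$ be the fraction of these pairs that are edges. For a node $i$ and a community $v$, write $u=\sigma(i)$ and
\[
N_{iv}=|\sigma^{-1}(v)\setminus\{i\}|,\qquad
D_{iv}=\sum_{j\in\sigma^{-1}(v)\setminus\{i\}}A_{ij},\qquad
\widehat\rho_{iv}=\frac{D_{iv}-N_{iv}\widehat B_{uv}}{\sqrt{N_{iv}\widehat B_{uv}(1-\widehat B_{uv})}}.
\]
We set $\widehat\rho_{iv}=0$ if the denominator vanishes. The maximum entry-wise deviation and the test statistic of \citet{Hu} are
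\[
L_n=\max_{1\le i\le n,\,1\le v\le k}|\widehat\rho_{iv}|,\qquad
T_n=L_n^2-2\log(2kn)+\log\log(2kn).
\]
Their test rejects when $T_n$ exceeds the $(1-\alpha)$-quantile $y_{1-\alpha}$ of the Gumbel distribution function
\[
F(y)=\exp\Big\{-\frac{1}{2\sqrt\pi}e^{-y/2}\Big\}.
\]

\subsection{The asymptotic null distribution}

The conditions are those of \citet{Hu}.
\begin{itemize}
\item[(A1)] For a constant $c>0$, every $B_{uv}$ lies in $[c,1-c]$, and the rows of $B$ are distinct.
\item[(A2)] For constants $C_1,C_2>0$, every community satisfies $C_1n/k\le n_u\le C_2n^2/(k^2\log^2n)$.
\end{itemize}
The centering involves the skewness $\gamma_{iv}$ of $D_{iv}$. Again with $u=\sigma(i)$, define
\begin{equation}\label{eq:theta}
t=\sqrt{2\log(2kn)},\qquad
\gamma_{iv}=\frac{1-2B_{uv}}{\sqrt{N_{iv}B_{uv}(1-B_{uv})}},\qquad
\theta_n=\frac1{kn}\sum_{i,v}\cosh\Big(\frac{\gamma_{iv}t^3}{6}\Big).
\end{equation}
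The number $\theta_n$ is deterministic and at least $1$.

\begin{theorem}\label{thm:null}
Assume (A1), (A2) and $k=o(n/\log^2n)$. Under $H_0$, as $n\to\infty$,
\begin{gather}
\frac{L_n}{\sqrt{\log(2kn)}}\stackrel{P}{\longrightarrow}\sqrt2,\label{eq:lln}\\
P(T_n-2\log\theta_n\le y)\longrightarrow F(y)\quad\text{for every }y\in\mathbb R.\label{eq:gumbel}
\end{gather}
\end{theorem}

The proof uses only that $c\le B_{uv}\le1-c$ and $\min_un_u/\log^2n\to\infty$. In particular, the upper bound in (A2) can be dropped.

\subsection{The asymptotic size}

Theorem~1 of \citet{Hu} consists of \eqref{eq:lln} and the assertion
\begin{equation}\label{eq:orig}
P(T_n\le y)\longrightarrow F(y)\quad\text{for every }y\in\mathbb R.
\end{equation}
The next result determines when this assertion is true.

\begin{corollary}\label{cor:size}
Under the hypotheses of Theorem~\ref{thm:null}, the limit \eqref{eq:orig} holds if and only if $\theta_n\to1$. In particular:
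\begin{itemize}
\item[(i)] It holds if $\min_un_u/\log^3n\to\infty$, and hence if $k=o(n/\log^3n)$.
\item[(ii)] Let $k$ be any sequence that is $o(n/\log^2n)$ but not $o(n/\log^3n)$. Take community sizes that differ by at most one, $B_{uu}=0.3$, and $B_{uv}=0.1$ for $u\ne v$. Then (A1) and (A2) hold, but \eqref{eq:orig} fails.
\end{itemize}
\end{corollary}

The failure can be large. In the model of (ii), let $k\sim n/\log^3n$. Then $N_{iv}\sim\log^3n$ and $t^3\sim8\log^{3/2}n$. For $v\neq\sigma(i)$ we have $\gamma_{iv}=8/(3\sqrt{N_{iv}})$, so $\gamma_{iv}t^3/6\to32/9$. The other terms of $\theta_n$ are bounded and form a fraction $1/k$ of the terms. Hence $\theta_n\to\theta=\cosh(32/9)\approx17.5$, and \eqref{eq:gumbel} gives
\[
P(T_n\le y)\longrightarrow F(y-2\log\theta)=F(y)^{\theta}.
\]
The test of nominal level $0.05$ therefore has limiting size $1-0.95^\theta\approx0.59$. If instead $k\sim n/\log^{5/2}n$, then $\theta_n\to\infty$ and the size tends to $1$.

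\subsection{A corrected test statistic}

Let $\widehat\theta_n$ be given by \eqref{eq:theta} with $\widehat B$ in place of $B$, and set $\widehat\theta_n=1$ if this is undefined.

\begin{corollary}\label{cor:plug}
Under the hypotheses of Theorem~\ref{thm:null}, $P(T_n-2\log\widehat\theta_n\le y)\to F(y)$ for every $y$.
\end{corollary}

Rejecting when $T_n-2\log\widehat\theta_n>y_{1-\alpha}$ thus gives asymptotic size $\alpha$ in the whole range $k=o(n/\log^2n)$. All of these limits remain valid when the statistics are computed from estimated labels that equal $\sigma$, up to a permutation, with probability tending to one.

\section{Discussion}
\label{sec:disc}

We have obtained the null distribution from one marginal tail estimate and one induction. The argument is short because $L_n$ fluctuates on the scale $1/t$. With $m=\min_un_u-1$, a shared edge moves a standardized count by $O(1/\sqrt m)$, and estimating $B$ moves it by $O_P(t/\sqrt m)$. Both are negligible once $t^2/\sqrt m\to0$, which is what $k=o(n/\log^2n)$ provides. Skewness enters through $t^3/\sqrt m$, and this need not be small.

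Our argument avoids two gaps in the original one. First, the result of \citet{CJ}, which is Lemma~3 of \citet{Hu}, requires at least $\log(2kn)=o(N^{1/3})$, where $N$ is the number of summands. Here $N$ is a community size rather than $n$, and this is where $\theta_n$ is lost. Second, the Stein--Chen bound is applied there without its term $b_3$, as if counts at different nodes were independent. However, $D_{i\sigma(j)}$ and $D_{j\sigma(i)}$ both contain $A_{ij}$. Lemma~\ref{lem:dec} below accounts for this dependence.

The correction by $\widehat\theta_n$ is asymptotic, and we make no claim about its accuracy in small networks. We have also not treated the degree-corrected model, whose counts are not binomial. Taking all degree parameters equal to one shows that the Gumbel limit in Theorem~3 of \citet{Hu} needs a correction as well.

\newpage
\renewcommand{\thesubsection}{S\arabic{subsection}}
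\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}
\setcounter{subsection}{0}

\begin{center}
{\Large\bf Supplementary Materials}
\end{center}

\subsection{Proof of Theorem \ref{thm:null}}

Each of the two telescoping sums gives one lemma. We write $f\sim g$ for $f/g\to1$. Constants in $O(\cdot)$ depend only on $c$.

\begin{lemma}\label{lem:tail}
Let $t$ and $m$ be sequences with $t\to\infty$ and $\varepsilon=t^2/\sqrt m\to0$. For $S$ binomial with parameters $N$ and $p$, put $q=1-p$, $s=\sqrt{Npq}$, $Z=(S-Np)/s$ and $\gamma=(q-p)/s$. Then, uniformly over $N\ge m$, $p\in[c,1-c]$ and $|x-t|\le1$,
\[
P(|Z|>x)\sim\frac{2\cosh(\gamma t^3/6)}{\sqrt{2\pi}\,t}\,e^{-x^2/2}
\qquad\text{and}\qquad \gamma t^3=o(t).
\]
\end{lemma}

\begin{proof}
Since $\gamma=O(1/\sqrt m)$, we have $\gamma t^3=O(\varepsilon t)=o(t)$.

Let $b_j=P(S=j)$. From $(j+1)qb_{j+1}=(N-j)pb_j$ we get $(j-Np)b_j=jqb_j-(j+1)qb_{j+1}$. The sum over the upper tail telescopes, so
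\[
G(x):=E[Z\,\mathbf 1(Z>x)]=jqb_j/s,
\]
where $j$ is now the least integer exceeding $Np+xs$.

Let $|x-t|\le2$. Put $z=(j-Np)/s=x+O(1/\sqrt m)$ and $r=j/N=p+zs/N=p+o(1)$. Then $jq\sim s^2$, and Stirling's formula gives
\[
b_j\sim\frac{e^{-NH(r)}}{\sqrt{2\pi}\,s},\qquad H(r)=r\log\frac rp+(1-r)\log\frac{1-r}{q}.
\]
We have $H(p)=H'(p)=0$, $H''(p)=1/(pq)$ and $H'''(p)=(p-q)/(pq)^2$, and $H^{(4)}$ is bounded on $[c/2,1-c/2]$. By Taylor's formula,
\[
NH(r)=\frac{z^2}2-\frac{\gamma z^3}6+O\Big(\frac{z^4}N\Big)=\frac{x^2}2-\frac{\gamma t^3}6+O(\varepsilon).
\]
Thus $G(x)\sim(2\pi)^{-1/2}e^{-x^2/2+\gamma t^3/6}$, uniformly for $|x-t|\le2$.

For $|x-t|\le1$ it follows that $G(x+1)=o(G(x))$. By the definition of $G$,
\[
\frac{G(x)-G(x+1)}{x+1}\le P(Z>x)\le\frac{G(x)}x,
\]
so $P(Z>x)\sim G(x)/t$. Replacing $S$ by $N-S$ changes the signs of $Z$ and $\gamma$. Adding the two tails proves the lemma.
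\end{proof}

\begin{lemma}\label{lem:dec}
Let $Y_1,\ldots,Y_d$ be random variables, let $\delta>0$, and put $\lambda(x)=\sum_aP(Y_a>x)$. Suppose that for each $a\ge2$ the maximum $U_a=\max_{b<a}Y_b$ satisfies $|U_a-U_a'|\le\delta$ for some $U_a'$ independent of $Y_a$. Then, for every $x$,
\[
\Big|P\big(\max_aY_a\le x\big)-\prod_aP(Y_a\le x)\Big|\le\lambda(x)\{\lambda(x-2\delta)-\lambda(x+2\delta)\}.
\]
\end{lemma}

\begin{proof}
Put $p_a=P(Y_a>x)$ and $Q_a=P(\max_{b\le a}Y_b\le x)$. For $a\ge2$, the two numbers
\[
Q_{a-1}-Q_a=P(U_a\le x,\,Y_a>x)\qquad\text{and}\qquad p_aQ_{a-1}=p_aP(U_a\le x)
\]
both lie between $p_aP(U_a'\le x-\delta)$ and $p_aP(U_a'\le x+\delta)$. Hence
\[
|Q_a-(1-p_a)Q_{a-1}|\le p_aP(x-2\delta<U_a\le x+2\delta)\le p_a\{\lambda(x-2\delta)-\lambda(x+2\delta)\},
\]
where the last step is a union bound. Multiply by $\prod_{b>a}(1-p_b)\le1$ and sum over $a\geq 2$. Since $Q_1=1-p_1$, the differences telescope to $Q_d-\prod_a(1-p_a)$.
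\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:null}.}
Take $t$ from \eqref{eq:theta} and $m=\min_un_u-1$. Since $2\log n\le t^2\le2\log(2n^2)$ and $m\ge C_1n/k-1$, we have $t\to\infty$ and $\varepsilon=t^2/\sqrt m\to0$. We begin with the true $B$ in place of $\widehat B$, and set
\[
Z_{iv}=\frac{D_{iv}-N_{iv}B_{uv}}{\sqrt{N_{iv}B_{uv}(1-B_{uv})}},\qquad
L_{n,0}=\max_{i,v}|Z_{iv}|,\qquad
\lambda(x)=\sum_{i,v}P(|Z_{iv}|>x),
\]
where $u=\sigma(i)$. Changing one edge moves $Z_{iv}$ by at most $\delta=\{mc(1-c)\}^{-1/2}$, and $t\delta\to0$.

\medskip
\emph{The marginal tails.} Each $D_{iv}$ is binomial with $N_{iv}\ge m$ trials. Lemma~\ref{lem:tail} therefore gives $0\le\log\theta_n=o(t)$ and
\begin{equation}\label{eq:lambda}
\lambda(x)\sim\frac{2kn\,\theta_n}{\sqrt{2\pi}\,t}\,e^{-x^2/2}\qquad\text{uniformly for }|x-t|\le1.
\end{equation}
Fix $y$, and for large $n$ define $x_n>0$ by
\[
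x_n^2=2\log(2kn)-\log\log(2kn)+2\log\theta_n+y=t^2+o(t).
\]
Then $x_n=t+o(1)$ and $(x_n\pm2\delta)^2=x_n^2+o(1)$. Substituting in \eqref{eq:lambda}, we find that
\begin{equation}\label{eq:three}
\lambda(x_n-2\delta),\ \lambda(x_n)\text{ and }\lambda(x_n+2\delta)\text{ all tend to }\frac{e^{-y/2}}{2\sqrt\pi}.
\end{equation}
Each $P(|Z_{iv}|>x_n)$ is at most $x_n^{-2}\to0$ by Chebyshev's inequality. Hence
\[
\prod_{i,v}P(|Z_{iv}|\le x_n)=e^{-(1+o(1))\lambda(x_n)}\longrightarrow F(y).
\]

\emph{The dependence.} Two counts at the same node involve disjoint sets of node pairs. Two counts at nodes $i\ne j$ can share only the pair $\{i,j\}$. List the $|Z_{iv}|$ in any order as $Y_1,\ldots,Y_{kn}$. Let $U_a'$ be the value of $\max_{b<a}Y_b$ after all edge indicators that occur in $Y_a$ have been set to zero. Then $U_a'$ is independent of $Y_a$. Each earlier count changes by at most one, so $|U_a-U_a'|\le\delta$. By \eqref{eq:three}, the bound in Lemma~\ref{lem:dec} tends to zero at $x=x_n$, and therefore
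\begin{equation}\label{eq:oracle}
P(L_{n,0}\le x_n)\longrightarrow F(y).
\end{equation}
Since this holds for every $y$, we also have $L_{n,0}=t+o_P(1)$.

\medskip
\emph{The estimation of $B$.} The variable
\[
W_{uv}=\frac{\sqrt{M_{uv}}\,(\widehat B_{uv}-B_{uv})}{\sqrt{B_{uv}(1-B_{uv})}}
\]
is a standardized binomial with $M_{uv}\ge m(m+1)/2$ trials. By Lemma~\ref{lem:tail},
\[
P(|W_{uv}|>t+1)\le e^{-t^2/2-t+o(t)}=o(1/(kn))
\]
uniformly in $u,v$. There are $k^2\le kn$ pairs $(u,v)$. So, with probability tending to one, $L_{n,0}$ and all the $|W_{uv}|$ are at most $t+1$. On this event,
\begin{equation}\label{eq:bhat}
\max_{u,v}|\widehat B_{uv}-B_{uv}|=O(t/m).
\end{equation}
The ratio $N_{iv}/M_{uv}$ equals $1/n_u$ if $v\ne u$ and $2/n_u$ if $v=u$. On the same event, uniformly in $i$ and $v$,
\begin{align*}
\widehat\rho_{iv}
&=\Big(Z_{iv}-\sqrt{\frac{N_{iv}}{M_{uv}}}\,W_{uv}\Big)\sqrt{\frac{B_{uv}(1-B_{uv})}{\widehat B_{uv}(1-\widehat B_{uv})}}\\
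&=\{Z_{iv}+O(t/\sqrt m)\}\{1+O(t/m)\}=Z_{iv}+O(t/\sqrt m),
\end{align*}
and so $L_n^2-L_{n,0}^2=O(t^2/\sqrt m)=O(\varepsilon)$. Thus $L_n^2=L_{n,0}^2+o_P(1)$. Now \eqref{eq:gumbel} follows from \eqref{eq:oracle} and the continuity of $F$. Moreover $L_n=t+o_P(1)$, which gives \eqref{eq:lln}.\qed

\subsection{Proof of Corollary \ref{cor:size} and Corollary \ref{cor:plug}}

\noindent{\bf Proof of Corollary \ref{cor:size}.}
If $\theta_n\to1$, then \eqref{eq:gumbel} gives \eqref{eq:orig}. Otherwise $2\log\theta_n\ge\eta$ along a subsequence, for some $\eta>0$. Along that subsequence,
\[
P(T_n\le y)\le P(T_n-2\log\theta_n\le y-\eta)\longrightarrow F(y-\eta)<F(y),
\]
so \eqref{eq:orig} fails.

In case (i), $\max_{i,v}|\gamma_{iv}|t^3=O(\sqrt{\log^3n/m})\to0$, and hence $\theta_n\to1$.

In case (ii), (A1) is immediate. Condition (A2) holds because $n/(2k)\le n_u\le2n/k$ and $k\log^2n/n$ is bounded. Along some subsequence, $k\log^3n/n$ is bounded away from zero, so $\max_{i,v}N_{iv}/\log^3n$ is bounded. For $v\ne\sigma(i)$,
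\[
\gamma_{iv}t^3\ge\frac{8(2\log n)^{3/2}}{3\sqrt{N_{iv}}},
\]
which is then bounded away from zero. These pairs $(i,v)$ form a fraction $1-1/k\to1$ of all pairs, and the other terms of $\theta_n$ are at least $1$. Hence $\theta_n\not\to1$.\qed

\medskip
\noindent{\bf Proof of Corollary \ref{cor:plug}.}
The function $p\mapsto(1-2p)/\sqrt{p(1-p)}$ is Lipschitz on $[c/2,1-c/2]$. On the event where \eqref{eq:bhat} holds, replacing $B$ by $\widehat B$ therefore changes every $\gamma_{iv}t^3$ by $O(t^4/m^{3/2})=o(1)$. Since $e^{-|h|}\le\cosh(w+h)/\cosh w\le e^{|h|}$ for all real $w$ and $h$, we get $\log\widehat\theta_n-\log\theta_n=o_P(1)$. The claim follows from \eqref{eq:gumbel}.\qed

\end{document}
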